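# A Short Proof of the Burnashev–Holevo Bound via the Square-Root Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Liu proved the one-shot random coding bound for classical-quantum channels that Burnashev and Holevo had conjectured. This note gives a short proof of their theorem, for every order $\alpha\in[1/2,1]$, every discrete input distribution and pairwise independent codewords. The prefactor obtained is $s^s(1-s)^{1-s}\le 1$, where $s=(1-\alpha)/\alpha$. It never exceeds their original prefactor and equals the one from their later work. The decoder is the square-root measurement of the $\alpha$-th powers of the output states. Its analysis uses Cauchy–Schwarz, three scalar integrals and the Araki–Lieb–Thirring inequality, and needs no layer cake theorem. A truncation argument covers separable output spaces.

## 1. Introduction

Shannon's coding theorem says that the decoding error can be made to vanish at any rate below capacity. Gallager [1] quantified this by a random coding bound that holds at every blocklength. Burnashev and Holevo proposed the same formula for channels whose outputs are quantum states.

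> **Conjecture 1** (Burnashev and Holevo [2, 3]). There is a constant $c$ such that, for every channel $x\mapsto\rho^x$ and input distribution $p$, a random code with $M$ messages has expected error
> $$\varepsilon\le c\,M^{\frac{1-\alpha}{\alpha}}\operatorname{Tr}\Big[\Big(\sum_x p(x)(\rho^x)^\alpha\Big)^{1/\alpha}\Big],\qquad \alpha\in[1/2,1].$$

The trace is multiplicative for product channels with product inputs, so this one-shot statement covers all blocklengths.

Burnashev and Holevo treated pure states. Hayashi [4] obtained a weaker exponent for mixed states, and Beigi and Tomamichel [5] obtained another with a decoder built from the derivative of the logarithm. Renes [6] and Li and Yang [7] reached the conjectured exponent with a prefactor polynomial in the blocklength. Cheng and Liu [8, Theorem 3.2] then proved the conjecture. With $s=(1-\alpha)/\alpha$, their prefactor is

$$
c_\alpha=\min\Big\{\frac{\pi s}{\sin\pi s},\ \ \frac1s\Big(\frac{1+s}{2}\Big)^{1+s}\Big(\frac{1-s}{2}\Big)^{1-s}\Big\}<1.102,\qquad c_{1/2}=c_1=1. \tag{1}
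$$

This drops to about $0.61$ for some orders, so a bound with prefactor one would not recover their full theorem.

The two entries in (1) have separate proofs in [8]. The first rests on an operator layer cake theorem and an inequality of Audenaert et al. [9]. The second rests on a weighted Araki-type inequality from a companion paper [10]. Yoeli and Gour [11] have shortened the proof of the layer cake theorem, which leaves both estimates still to be made.

Here a single chain of three inequalities replaces all of this. It gives the theorem of Cheng and Liu with the prefactor

$$\kappa_s:=s^s(1-s)^{1-s}\le c_\alpha .$$

| | Proof in [8], with or without [11] | This note |
|---|---|---|
| Decoder | integral pretty-good measurement | square-root measurement |
| Tools for the tilting inequality | layer cake theorem, [9], [10] | Cauchy–Schwarz, Araki–Lieb–Thirring |
| Number of estimates | two | one |
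| Prefactor | $c_\alpha$ | $\kappa_s$ |

The main idea is to bound the success probability from below by an average of inverses of operators that depend *linearly* on the interference from the other codewords. A scalar inequality can then be applied to these operators without loss.

The constant $\kappa_s$ is not new. Gour [12] obtained it for the untilted measurement by layer cake methods. For the tilted problem it is due to Cheng and Liu [13], and the resulting coding bound is recorded in [14, Lemma 1]. I have not had access to the proof in [13], so the comparison above does not extend to it, and I cannot exclude that some steps overlap.

Several ingredients also have precedents:

- The decoder goes back to Holevo [3], and the average over codebooks is taken as in [8].
- The redistribution of powers in Step 1 below is also used by Cheng [15].
- The averaging formula in Step 2 is standard for monotone metrics [16].
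- The shift integral in Step 3 is a weighted relative of those in [17, 18]. Its weight was suggested by Heinävaara's tracial joint spectral measure [19], which the proof does not use.

Section 2 proves the tilting inequality, Section 3 deduces the coding theorem, and Section 4 concludes. Appendix A, which the main proof does not need, obtains prefactor one without any integrals.

### 1.1. Notation

Hilbert spaces are finite-dimensional except in Section 3.1. Negative powers are taken on the support, scalars stand for multiples of the identity, and $0^0=1$ in scalar formulas. Matrices carry the inner product $\langle K,L\rangle=\operatorname{Tr}[K^\dagger L]$, with norm $\|\cdot\|_2$. Cauchy–Schwarz for this inner product gives

$$|\operatorname{Tr}[K^2]|\le\operatorname{Tr}[KK^\dagger]. \tag{2}$$

For $s\in(0,1]$, the map $T\mapsto T^s$ is operator monotone and operator concave on positive semidefinite matrices [20, Chapter V].

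## 2. The Square-Root Measurement and Tilting

Decoding one message is a binary test between its codeword and all the others. Below, $A$ stands for the $\alpha$-th power of the transmitted state, so the state itself is $A^{1+s}$. The operator $B$ stands for the sum of the $\alpha$-th powers of the competing states.

For commuting operators, the error of this test is controlled by the scalar inequality

$$\frac{r}{1+r}\le\kappa_s\,r^s,\qquad r\ge0,\quad 0<s<1. \tag{3}$$

This is the weighted arithmetic–geometric mean inequality $1+r\ge(1/s)^s\,(r/(1-s))^{1-s}$. Equality holds at $r=(1-s)/s$, so $\kappa_s$ is the least possible constant. The same constant works without commutativity.

**Proposition 2.1** (Tilting inequality). *Let $A,B\ge0$ be matrices, let $S=A+B$, and let $s\in(0,1]$. Then*

$$\operatorname{Tr}\big[A^{1+s}\,S^{-1/2}BS^{-1/2}\big]\le\kappa_s\operatorname{Tr}[AB^s].$$

*Proof.* Restrict to the support of $S$, so that $S>0$. Both sides are then continuous in $A$ and $s$, so we may assume $A>0$ and $s<1$.

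We use three integrals, valid for $a,b>0$ and $r\ge0$:

$$\frac2\pi\int_0^\infty\frac{dv}{a+v^2b}=\frac1{\sqrt{ab}}, \tag{4}$$

$$\int_0^\infty u^s\Big(\frac1u-\frac1{u+r}\Big)du=\gamma\,r^s, \tag{5}$$

$$(1+s)\int_0^\infty\frac{u^s\,du}{(u+a)^{2+s}}=\frac1a. \tag{6}$$

The first is the arctangent integral. The second follows by scaling, with $\gamma=\int_0^\infty u^{s-1}(1+u)^{-1}du\in(0,\infty)$. For the third, differentiate $(u/(u+a))^{1+s}$.

Put $\beta=1+s/2$ and $C=A^\beta$. For $T>0$ with spectral decomposition $T=\sum_i\tau_i|i\rangle\langle i|$, define

$$Q(T):=\operatorname{Tr}\big[CT^{-1/2}CT^{-1/2}\big]=\sum_{i,j}\frac{|\langle i|C|j\rangle|^2}{\sqrt{\tau_i\tau_j}}. \tag{7}$$

In particular, $Q(A)=\operatorname{Tr}[A^{1+s}]$. We prove the chain

$$
\begin{aligned}
\operatorname{Tr}\big[A^{1+s}S^{-1/2}BS^{-1/2}\big]
&\overset{\text{(a)}}{\le} Q(A)-Q(A+B)\\
&\overset{\text{(b)}}{\le}\frac{\kappa_s}{\gamma}\int_0^\infty\lambda^s\big[Q(\lambda A)-Q(\lambda A+B)\big]\,d\lambda\\
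&\overset{\text{(c)}}{\le}\kappa_s\operatorname{Tr}[AB^s].
\end{aligned}
$$

**Step 1: Balancing the powers.** Apply (2) to $K=A^{(1+s)/2}S^{-1/2}A^{1/2}$. This gives

$$Q(S)=\operatorname{Tr}[K^2]\le\operatorname{Tr}[KK^\dagger]=\operatorname{Tr}\big[A^{1+s}S^{-1/2}AS^{-1/2}\big].$$

Subtracting both sides from $\operatorname{Tr}[A^{1+s}]$ proves (a).

**Step 2: Applying the scalar inequality.** For $v>0$ and $T\ge0$, define a linear map on matrices by

$$\mathcal J^v_T(Z)=TZ+v^2ZT.$$

It has orthonormal eigenvectors $|i\rangle\langle j|$ with eigenvalues $\tau_i+v^2\tau_j$. It is therefore positive semidefinite, and positive definite if $T>0$. By (4) and (7),

$$Q(T)=\frac2\pi\int_0^\infty\big\langle C,(\mathcal J^v_T)^{-1}C\big\rangle\,dv,\qquad T>0. \tag{8}$$

By (3) and (5), every $r\ge0$ satisfies

$$1-\frac1{1+r}\le\frac{\kappa_s}{\gamma}\int_0^\infty\lambda^s\Big(\frac1\lambda-\frac1{\lambda+r}\Big)d\lambda.$$

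Substitute for $r$ the positive semidefinite operator $(\mathcal J^v_A)^{-1/2}\mathcal J^v_B(\mathcal J^v_A)^{-1/2}$, and multiply on the left and right by $(\mathcal J^v_A)^{-1/2}$. Since $\mathcal J^v_T$ is linear in $T$, the result is

$$(\mathcal J^v_A)^{-1}-(\mathcal J^v_{A+B})^{-1}\le\frac{\kappa_s}{\gamma}\int_0^\infty\lambda^s\Big[(\mathcal J^v_{\lambda A})^{-1}-(\mathcal J^v_{\lambda A+B})^{-1}\Big]d\lambda.$$

Evaluate both quadratic forms at $C$ and integrate over $v$ using (8). The bracket is positive semidefinite, so Tonelli's theorem allows the two integrals to be exchanged. This proves (b).

**Step 3: Estimating the integral.** Since $2\beta=2+s$, Cauchy–Schwarz and (6) give

$$(1+s)\int_0^\infty\frac{t^s\,dt}{(a+t)^\beta(b+t)^\beta}\le\frac1{\sqrt{ab}}.$$

Insert this in (7), and then apply the Araki–Lieb–Thirring inequality (Lemma 2.2 below, with $q=2$):

$$
\begin{aligned}
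Q(T)&\ge(1+s)\int_0^\infty t^s\operatorname{Tr}\Big[\big(A^{\beta/2}(T+t)^{-\beta}A^{\beta/2}\big)^2\Big]dt\\
&\ge(1+s)\int_0^\infty t^s\operatorname{Tr}\Big[\big(A^{1/2}(T+t)^{-1}A^{1/2}\big)^{2+s}\Big]dt.
\end{aligned}\tag{9}
$$

For $T=\lambda A$ there is equality in (9), because by (6) both ends equal $\operatorname{Tr}[A^{1+s}]/\lambda$.

Let $m_k(t)$ and $n_k(t)$ be the increasingly ordered eigenvalues of $tA^{-1}$ and of $N_t:=A^{-1/2}(B+t)A^{-1/2}$, respectively. Since $tA^{-1}\le N_t$, we have $0<m_k(t)\le n_k(t)$. Also,

$$A^{1/2}(\lambda A+B+t)^{-1}A^{1/2}=(\lambda+N_t)^{-1}.$$

Using (9) at $T=\lambda A+B$ and its equality case at $T=\lambda A$, we get

$$Q(\lambda A)-Q(\lambda A+B)\le(1+s)\int_0^\infty t^s\sum_k\Big[\frac1{(\lambda+m_k(t))^{2+s}}-\frac1{(\lambda+n_k(t))^{2+s}}\Big]dt.$$

Multiply by $\lambda^s$ and integrate over $\lambda$. Every summand is nonnegative, so we may do the $\lambda$-integral first, again by (6):

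$$
\begin{aligned}
\int_0^\infty\lambda^s\big[Q(\lambda A)-Q(\lambda A+B)\big]d\lambda
&\le\int_0^\infty t^s\sum_k\Big[\frac1{m_k(t)}-\frac1{n_k(t)}\Big]dt\\
&=\int_0^\infty t^s\operatorname{Tr}\big[A\big(t^{-1}-(B+t)^{-1}\big)\big]dt\\
&=\gamma\operatorname{Tr}[AB^s].
\end{aligned}
$$

The last equality is (5) applied to the eigenvalues of $B$. This proves (c). ∎

**Lemma 2.2** (Araki–Lieb–Thirring inequality [21]). *For matrices $A,R\ge0$ and numbers $\beta\ge1$ and $q>0$,*

$$\operatorname{Tr}\big[(A^{1/2}RA^{1/2})^{\beta q}\big]\le\operatorname{Tr}\big[(A^{\beta/2}R^\beta A^{\beta/2})^q\big].$$

## 3. Classical-Quantum Channel Coding

**Definition 3.1** (Random coding error). A classical-quantum channel assigns a density operator $\rho^x$ on a system $\mathsf B$ to each letter $x$ of a finite or countable alphabet $\mathsf X$. Let $x(1),\dots,x(M)$ be pairwise independent letters, each with distribution $p$. The random coding error is

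$$\varepsilon(M,p):=\mathbb E\Big[\inf_{\{\Lambda_m\}}\frac1M\sum_{m=1}^M\operatorname{Tr}\big[\rho^{x(m)}(1-\Lambda_m)\big]\Big],$$

where the infimum runs over all measurements, that is, over $\Lambda_m\ge0$ with $\sum_m\Lambda_m=1$.

The error is zero for $M=1$, so we take $M\ge2$. For a given codebook, we decode with the square-root measurement

$$\Lambda_m=S^{-1/2}A_mS^{-1/2}+\frac1M\Pi,\qquad A_m=\big(\rho^{x(m)}\big)^\alpha,\qquad S=\sum_mA_m, \tag{10}$$

where $\Pi$ projects onto the kernel of $S$.

For $\rho_{\mathsf{XB}}=\sum_xp(x)|x\rangle\langle x|\otimes\rho^x$ and $\alpha<1$, the Petz–Rényi information is

$$I_\alpha(\mathsf X:\mathsf B)_\rho=\inf_{\sigma}\frac1{\alpha-1}\log_2\operatorname{Tr}\big[\rho_{\mathsf{XB}}^\alpha(\rho_{\mathsf X}\otimes\sigma)^{1-\alpha}\big],$$

with the infimum over states $\sigma$ on $\mathsf B$.

**Theorem 3.2** (Cheng and Liu [8, 13]). *Consider a classical-quantum channel with finite-dimensional output, an input distribution $p$, and $M\ge2$. Let $\alpha\in[1/2,1]$ and $s=(1-\alpha)/\alpha$. Then*

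$$\varepsilon(M,p)\le\kappa_s\,(M-1)^s\operatorname{Tr}\Big[\Big(\sum_xp(x)(\rho^x)^\alpha\Big)^{1/\alpha}\Big], \tag{11}$$

*and $\kappa_s\le c_\alpha$. For $\alpha<1$, the right-hand side equals $\kappa_s\,2^{-s[I_\alpha(\mathsf X:\mathsf B)_\rho-\log_2(M-1)]}$.*

*Proof.* For $\alpha=1$ the right-hand side of (11) is $1$, so let $\alpha<1$. Write $B_m=S-A_m$ and $\bar A=\sum_xp(x)(\rho^x)^\alpha$. The state $\rho^{x(m)}=A_m^{1+s}$ vanishes on the kernel of $S$. Hence Proposition 2.1 gives

$$\operatorname{Tr}\big[\rho^{x(m)}(1-\Lambda_m)\big]=\operatorname{Tr}\big[A_m^{1+s}S^{-1/2}B_mS^{-1/2}\big]\le\kappa_s\operatorname{Tr}[A_mB_m^s].$$

Pairwise independence gives $\mathbb E[B_m\mid x(m)]=(M-1)\bar A$. By operator concavity, $\mathbb E[B_m^s\mid x(m)]\le(M-1)^s\bar A^s$. Therefore

$$\mathbb E\operatorname{Tr}[A_mB_m^s]\le(M-1)^s\,\mathbb E\operatorname{Tr}[A_m\bar A^s]=(M-1)^s\operatorname{Tr}[\bar A^{1/\alpha}].$$

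Averaging over $m$ proves (11).

The trace in the definition of $I_\alpha$ equals $\operatorname{Tr}[\bar A\sigma^{1-\alpha}]$. By Hölder's inequality its maximum over states is $(\operatorname{Tr}[\bar A^{1/\alpha}])^\alpha$, attained at $\sigma\propto\bar A^{1/\alpha}$. So $\operatorname{Tr}[\bar A^{1/\alpha}]=2^{-sI_\alpha(\mathsf X:\mathsf B)_\rho}$, which is the quantum Sibson identity.

It remains to compare the constants. Both equal $1$ at $s=0$ and $s=1$, so let $0<s<1$. For the first entry of (1), we have $\kappa_s\le1\le\pi s/\sin\pi s$. The second entry equals $\kappa_q^2/s$ with $q=(1+s)/2$. Inequality (3) with exponent $q$ gives $(1+u)^{-2}\le\kappa_q^2u^{s-1}$ for $u>0$. Integrating over $(0,r)$ yields $r/(1+r)\le(\kappa_q^2/s)\,r^s$. Since $\kappa_s$ is the least constant in (3), we conclude that $\kappa_s\le\kappa_q^2/s$. ∎

### 3.1. Infinite-Dimensional Outputs

Truncating each state in its own eigenbasis can only decrease the right-hand side of (11), so no continuity argument for that expression is needed.

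**Theorem 3.3.** *The bound (11) also holds when the output Hilbert space is separable.*

*Proof.* Again we may take $\alpha<1$. Enumerate the alphabet. If $x$ is among the first $k$ letters, let $\rho_k^x$ be the sum of the first $k$ rank-one terms in a spectral decomposition of $\rho^x$. Otherwise let $\rho_k^x=0$. Then $\rho_k^x\le\rho^x$ and $(\rho_k^x)^\alpha\le(\rho^x)^\alpha$, and all the $\rho_k^x$ are supported on one finite-dimensional subspace.

Build the decoder (10) from the $\rho_k^x$. The derivation of (11) did not use that the states have unit trace, so

$$\varepsilon(M,p)\le\sum_xp(x)\operatorname{Tr}[\rho^x-\rho_k^x]+\kappa_s(M-1)^s\operatorname{Tr}\Big[\Big(\sum_xp(x)(\rho_k^x)^\alpha\Big)^{1/\alpha}\Big].$$

By the min-max principle, the last term is at most the right-hand side of (11). The first term tends to zero as $k\to\infty$ by dominated convergence. ∎

## 4. Conclusions

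The random coding theorem of Cheng and Liu, including its order-dependent prefactor and its infinite-dimensional form, follows from a direct estimate for the square-root measurement. The theorem concerns the optimal decoder, so any convenient measurement may be analyzed. The layer cake theorem and the tilting inequality for the integral measurement are separate results of [8], and they are neither used nor reproved here.

## Appendix A. Prefactor One without Integrals

If only a universal constant is wanted, as in Conjecture 1, Steps 2 and 3 can be replaced by the following argument. Its last line adapts Ozawa's proof of the inequality of Audenaert et al., reported in [22].

**Proposition A.1.** *Let $A>0$ and $B\ge0$ be matrices, let $s\in(0,1]$, and define $Q$ by (7). Then $Q(A)-Q(A+B)\le\operatorname{Tr}[AB^s]$.*

*Proof.* Write the positive part of $A-B$ as $\Delta=\sum_v\delta_v|v\rangle\langle v|$, with orthonormal eigenvectors $v$ and $\delta_v>0$. Put

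$$S=A+B,\qquad U=B+\Delta,\qquad a_v=\langle v|A|v\rangle,\qquad H=\sum_va_v^{s/2}|v\rangle\langle v|.$$

Then $U\ge A$ and $U\ge B$. Moreover, $\langle v|U|v\rangle=a_v$ and $\langle v|S|v\rangle=2a_v-\delta_v$.

Expanding $\|S^{-1/4}CS^{-1/4}-S^{1/4}HS^{1/4}\|_2^2\ge0$ and applying (2) to $S^{1/2}H$ gives

$$Q(S)\ge2\operatorname{Tr}[CH]-\operatorname{Tr}[SH^2].$$

Jensen's inequality gives $\langle v|C|v\rangle\ge a_v^{1+s/2}$ and $\langle v|U^s|v\rangle\le a_v^s$. Hence

$$Q(S)\ge\sum_v\big[2a_v^{1+s}-a_v^s(2a_v-\delta_v)\big]=\sum_va_v^s\delta_v\ge\operatorname{Tr}[U^s(U-B)].$$

Let $w$ be a unit eigenvector of $B$ with eigenvalue $b$. Then $u:=\langle w|U|w\rangle\ge b$, so $b\langle w|U^s|w\rangle\le bu^s\le b^su$. Summing over an eigenbasis gives $\operatorname{Tr}[U^sB]\le\operatorname{Tr}[UB^s]$. Finally, $U\ge A$, $U^s\ge B^s$ and $U^s\ge A^s$ give

$$Q(S)\ge\operatorname{Tr}[U(U^s-B^s)]\ge\operatorname{Tr}[A(U^s-B^s)]\ge\operatorname{Tr}[A(A^s-B^s)]=Q(A)-\operatorname{Tr}[AB^s].\qquad∎$$
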